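# Nonstationary Stochastic Multiarmed Bandits with Reactive Drift: Reward Tails and the Price of an Unknown Variation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonstationary stochastic Multi-Armed Bandit (MAB) problem with $K$ arms and horizon $T$, in which the reward distributions may react to past play and the means obey a variation budget $V$. If $V$ is known, rewards with finite variance are as easy as bounded rewards. We show that if $V$ is unknown, every moment of the rewards matters. For every tail class with bounded second moment, we determine all achievable tradeoffs between the worst-case regrets at different budgets, up to a factor of order $K\ln^4T$. The tails enter through one function, the largest contribution to the mean from an event of given probability. With $p\ge2$ bounded moments and fixed $K$, one policy can be near-minimax for all $1\le V\le T^\gamma$ if and only if $\gamma\le(p-2)/(2p-3)$. Thus finite variance alone permits no adaptation. A single one-parameter family of policies, which knows neither the budget nor the tail class, attains the optimal tradeoffs of all tail classes at once.

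## I. Introduction

A decision maker often changes the environment it is learning about. A foraging patch is depleted by visits, a consumer tires of requests to reduce load, and a target moves once it has been seen. The amount of change is rarely known beforehand, and the rewards may be dominated by rare large outcomes. This paper studies how these difficulties interact in the stochastic MAB problem.

For stationary rewards the minimax regret has order $\sqrt{KT}$ [2], and finite variance suffices for this rate up to logarithms [3]. Besbes, Gur and Zeevi [4] let the means vary within a budget $V$ and identified the rate $(KV)^{1/3}T^{2/3}$. Wei and Srivastava [1] attained this rate exactly, both for sub-Gaussian rewards and under a second-moment bound. Their policies are tuned with $V$. They name parameter-free policies, and nonstationary rested and restless bandits, as directions for further work.

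For bounded rewards and drift that is fixed in advance, tuning is unnecessary up to logarithms [5]–[7]. The same holds for switching regret against an oblivious adversary [8], although a price of adaptation appears relative to the faster noiseless rates [9]. Heavy tails have been studied with abrupt changes [10] and, in the stationary case, with unknown moments [11].

Less is known when the drift reacts to the agent. The closest work is by Marinov and Zimmert [12]. They prove a tradeoff between static and switching regret against an adaptive adversary with bounded losses. Their lower bound assumes a static regret guarantee in the changing environment itself, whereas ours assumes a guarantee only for i.i.d. rewards. We borrow from them a safe arm that makes exploration costly. The work [13] on linear bandits hides a new optimum behind stationary averaged feedback. To our knowledge, the variation needed for such hiding, and its dependence on the tails, have not been determined.

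Let $\omega(x)$ be the largest contribution that an event of probability $x$ can make to the mean, over the admissible reward distributions. This paper makes three contributions.

- We prove that a policy with worst-case stationary regret $R$ has, at every budget $V$, worst-case regret at least a constant times
$$F(R,V):=\min\Big\{T,\;R+(KV)^{\frac13}T^{\frac23}+\frac{T(KV)^{2/5}}{R^{3/5}}+T\,\omega\Big(\frac{KV}{R}\Big)\Big\}.\tag{1}$$
The last two terms arise already in rested environments, where only the arm just pulled can change.
- We design a policy whose only inputs are $K$, $T$ and $R$. It attains (1) within a factor $O(K\ln^4T)$ for all budgets and all tail classes simultaneously. For the heavy-tailed class of [1], the factor $K$ is absent.
- We deduce the exact range of budgets over which adaptation is possible. It grows strictly with the number of bounded moments.

The policy combines inverse-gap weighting [14], [15], adaptive windows [16], [17] and saturated means [1], [3]. It doubles a parameter when evidence accumulates, as in [8]. Its new component is a lagged-product test, in the tradition of [18], that withstands both reactive drift and unknown tails.

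Section II defines the problem and Section III collects preliminaries. Section IV proves the lower bound, and Section V presents and analyzes the policy. Section VI works out the consequences, and Section VII concludes.

## II. Problem Formulation

There are $K\ge2$ arms and $T\ge K$ time slots. In slot $t$, the environment chooses a distribution $f_t^k$ with mean $\mu_t^k$ for each arm $k$. It may use past arms, past rewards and private randomness. Without seeing this choice, the agent draws an arm $\varphi_t$ according to a policy $\rho$ and receives $X_t\sim f_t^{\varphi_t}$. Let $\mathcal F_t$ contain everything determined before $\varphi_t$ is drawn, including the $f_t^k$.

The environment has *variation budget* $V$ if, almost surely under every policy,
$$\sum_{t=1}^{T-1}\max_k|\mu_{t+1}^k-\mu_t^k|\le V.$$
It is *rested* if $f_{t+1}^k=f_t^k$ for all $k\ne\varphi_t$. With $\mu_t^*=\max_k\mu_t^k$, the regret is
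$$R_T^\rho=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_t^{\varphi_t}).$$

**Assumption 1 (Tail class).** All $f_t^k$ belong to a set $\mathcal P$ of distributions with three properties.

1. Every member has $\mathbb E X^2\le1$.
2. The point mass at $1$ is a member.
3. If the law of $X$ is a member and $|Y|$ is stochastically dominated by $|X|$, then the law of $Y$ is a member.

Let $Q_f(s)=\inf\{b\ge0:\mathbb P_f(|X|>b)\le s\}$. The *tail modulus* of $\mathcal P$ is
$$\omega(x):=\sup_{f\in\mathcal P}\int_0^{\min(x,1)}Q_f(s)\,ds.$$
Moduli of this kind measure sensitivity to contamination in robust statistics [19]. We have $x\le\omega(x)\le\sqrt x$ for $x\le1$, and $\omega(x)=1$ for $x\ge1$. Since $Q_f$ is nonincreasing, $\omega(\theta x)\ge\theta\omega(x)$ for $\theta\in[0,1]$.

The main examples, for $x\le1$, are the following.

- The class $\mathcal P_p=\{\mathbb E|X|^p\le1\}$, $p\ge2$, has $\omega(x)=x^{1-1/p}$. The heavy-tailed class of [1] is $\mathcal P_2$.
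- The class $\mathcal P_\infty=\{|X|\le1\}$ has $\omega(x)=x$.
- The sub-Gaussian class $\{\mathbb Ee^{X^2}\le e\}$ has $\omega(x)$ of order $x\sqrt{\ln(e/x)}$.

Let $R^\rho_{\rm worst}(V,\mathcal P)$ be the supremum of $R_T^\rho$ over environments with budget $V$ and tail class $\mathcal P$. Our goal is to find which functions $V\mapsto R^\rho_{\rm worst}(V,\mathcal P)$ a single policy can achieve. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. Preliminaries

### A. Lower Bound for a Known Budget

**Lemma 1 ([2], [4]).** For every policy and tail class, $R^\rho_{\rm worst}(0,\mathcal P)\ge\max\{1,\sqrt{KT}/20\}$ and
$$R^\rho_{\rm worst}(V,\mathcal P)\ge c\min\{T,(KV)^{1/3}T^{2/3}\}.$$

We recall why this holds for every $V$. Take $\tau\ge K$ slots and Bernoulli arms of mean $1/2$, and raise one random arm by $\frac14\sqrt{K/\tau}$. The proof of [2, Theorem 5.1] shows that the average regret is at least $\sqrt{K\tau}/20$. Following [4], concatenate $\lfloor T/\tau\rfloor$ independent copies and extend the last to the horizon. If $\tau$ is $\lceil K^{1/3}(T/V)^{2/3}\rceil$ clipped to $[K,T]$, the budget is respected and the second bound follows. The bound $1$ comes from the first slot, when an unknown arm pays $1$ and the others pay $-1$.

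### B. Concentration of Saturated Sums

Set
$$L=10\ln T,\qquad B_m=\sqrt{m/L},\qquad c_m=4\sqrt{L/m},$$
and write $[y]_m=\operatorname{sign}(y)\min\{|y|,B_m\}$. Note that $\sum_{m\le T}c_m^2\le16L^2$.

**Fact 1 (Freedman's inequality [20]).** Suppose that martingale differences satisfy $|d_i|\le b$ and that their conditional variances sum to at most $v$. Then, with probability at least $1-2e^{-L}$, all partial sums have modulus at most $\sqrt{2vL}+2bL/3$.

**Lemma 2.** Let $Y_1,\dots,Y_m$ be adapted, with conditional means $\nu_i$ and conditional second moments at most $1$. Let $\theta_i\in[-1,1]$ be predictable. With probability at least $1-2e^{-L}$,
$$\max_{j\le m}\Big|\sum_{i\le j}\theta_i([Y_i]_m-\nu_i)\Big|\le4\sqrt{Lm}=mc_m.$$

*Proof.* Since $(|y|-B_m)_+\le y^2/B_m$, saturation moves each conditional mean by at most $1/B_m$. The total bias is therefore at most $\sqrt{Lm}$. Fact 1 with $b=2B_m$ and $v=m$ bounds the centered sums by $(\sqrt2+4/3)\sqrt{Lm}$. ∎

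## IV. Lower Bound for an Unknown Budget

### A. An Environment That Erases Evidence

A policy with small stationary regret seldom pulls arms that look inferior. We make one of them superior, and spend variation only to undo what those few pulls reveal. Heavy tails make this cheap, because they concentrate the information about a mean in a few observations.

Fix $f\in\mathcal P$, $\lambda,a\in(0,1]$ and a tolerance $\eta\in[0,1/2]$. For $s\in[-1,1]$, let $P_s$ be the law of a sign $\sigma\in\{-1,0,1\}$ with
$$P_s(\sigma=\pm1)=\lambda(1\pm s)/2.$$
The associated reward is $\sigma Q_f(\lambda\xi)$, where $\xi$ is an independent uniform variable on $(0,1)$. Its law belongs to $\mathcal P$, and its mean is $s\int_0^\lambda Q_f$. Put
$$\delta=a\int_0^\lambda Q_f\le1,\qquad\pi=\frac1{2K},$$
and assume $\delta>0$. Arm 1 always pays $\delta/2$. We call a pull of any other arm *exploratory*.

In the *null environment*, the arms $k\ge2$ use $P_0$.

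In the *erasing environment*, each arm $k\ge2$ has a hidden bit $Z^k$ and uses $P_{a(Z^k-\pi)}$. Its mean is thus $\delta(Z^k-\pi)$. The bits start independent and Bernoulli$(\pi)$. The environment also keeps numbers $u^k$, initially equal to $\pi$. When arm $k$ is pulled and yields $\sigma$, the environment computes, with $u=u^k$,
$$u^+=u+\frac{\sigma a\,u(1-u)}{1+\sigma a(u-\pi)}.\tag{2}$$
If $|u^+-\pi|\le\eta\pi$, it sets $u^k=u^+$. Otherwise it *resets* $u^k=\pi$ and may flip the bit:

- if $u^+>\pi$ and $Z^k=1$, with probability $1-\pi/u^+$;
- if $u^+<\pi$ and $Z^k=0$, with probability $(\pi-u^+)/(1-u^+)$.

Let $M=\lfloor V/\delta\rfloor$. The *capped environment* follows the erasing environment until either $M$ flips have occurred, or $M-1$ flips have occurred and some bit equals $1$. It then freezes all bits. It is rested and has budget $V$.

**Lemma 3.** Let $V>0$, and let $\rho$ have regret at most $R$ in the null environment, where $R\ge1$. Put $N=\lceil300R/\delta\rceil$. Let $\Gamma=2N\lambda a\pi$ if $\eta=0$, and $\Gamma=4N\lambda a^2\pi/\eta$ otherwise. Suppose that
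$$\text{(i) } N\le\frac T{150},\qquad\text{(ii) } N\lambda(a\eta\pi)^2\le\frac2{150^2},\qquad\text{(iii) } \frac{2\delta\Gamma}V\le\frac1{150}.$$
Then $\rho$ has regret at least $\delta T/72$ in the capped environment.

*Proof.* There are four steps. The first three concern the erasing environment.

**Step 1 (Posterior).** Given the past arms, signs and rewards, the bits are independent and $\mathbb P(Z^k=1)=u^k$. This follows by induction. The next sign of arm $k$ has conditional law $P_{a(u^k-\pi)}$, and (2) is Bayes' rule. A reset returns the conditional probability to $\pi$, and it flips the bit with conditional probability $|u^+-\pi|$. The other bits are unaffected.

**Step 2 (Flips).** Since $|u-\pi|\le\pi/2\le1/8$, equation (2) gives $|u^+-u|\le2a\pi|\sigma|$. If $\eta=0$, each exploratory pull therefore causes a flip with probability at most $2\lambda a\pi$.

If $\eta>0$, consider $\Phi=\sum_k(u^k-\pi)^2$, which starts at zero and is nonnegative. The update (2) has conditional mean $u$, so it raises $\Phi$ by at most $4\lambda a^2\pi^2$ in expectation. A reset lowers $\Phi$ by at least $\eta\pi|u^+-\pi|$, which is $\eta\pi$ times the probability of a flip.

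In both cases, the first $N$ exploratory pulls cause at most $\Gamma$ flips in expectation. Since $\max(M,1)\ge V/(2\delta)$, condition (iii) shows that they cause $\max(M,1)$ or more flips with probability at most $1/150$.

**Step 3 (Exploration).** Let $n_T$ be the total number of exploratory pulls. In the null environment $\mathbb En_T\le2R/\delta$, so $\mathbb P(n_T\ge N)\le1/150$. For $|s|\le1/2$,
$$\mathrm{KL}(P_0\|P_s)=-\tfrac\lambda2\ln(1-s^2)\le\lambda s^2.$$
Stop the history of arms, signs and rewards at the $N$-th exploratory pull. By Step 1 and the chain rule, the divergence between its null and erasing laws is at most $N\lambda(a\eta\pi)^2$. Pinsker's inequality and (ii) give $\mathbb P(n_T\ge N)\le2/150$ in the erasing environment.

**Step 4 (Regret).** Couple the erasing and capped environments. If the former has fewer than $\max(M,1)$ flips, the two coincide. Hence $\mathbb P(n_T\ge N)\le3/150$ in the capped environment, and (i) gives $\mathbb En_T\le4T/150$. All means are at most $\delta$, so
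$$\mathbb E\sum_t\mu_t^{\varphi_t}\le\frac{\delta T}2+\frac{\delta T}{75}.\tag{3}$$

By Step 1, in any slot of the erasing environment some bit equals $1$ with probability at least $1-(1-\pi/2)^{K-1}\ge1/9$. The same holds in the capped environment. Indeed, if $M\ge1$ it freezes only with some bit equal to $1$, and if $M=0$ it keeps the initial bits. An arm with bit $1$ has mean at least $3\delta/4$. Thus, under every policy,
$$\mathbb E\sum_t\mu_t^*\ge\frac{\delta T}2+\frac{\delta T}{36}.\tag{4}$$
Subtracting (3) from (4) proves the lemma. ∎

### B. Lower Bound for Every Tail Class

**Theorem 4.** Let $\mathcal P$ be a tail class, let $\rho$ be any policy, and put $R=R^\rho_{\rm worst}(0,\mathcal P)$. Then, for every $V\ge0$,
$$R^\rho_{\rm worst}(V,\mathcal P)\ge cF(R,V).$$

*Proof.* It suffices to treat each summand of (1), capped at $T$. The first follows from monotonicity in $V$, and the second from Lemma 1.

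Let $V>0$, $x=KV/R$ and $\theta=10^{-6}$. Note that $N\delta\le301R$. If condition (i) fails, then $R\ge c\delta T$. Hence (ii) and (iii) alone imply $R^\rho_{\rm worst}(V,\mathcal P)\ge c\delta T$.

**Step 1 (The tail term).** Take $\eta=0$, $a=1$ and $\lambda=\theta\min(1,x)$. Choose $f$ such that $\delta\ge\omega(\lambda)/2\ge\theta\omega(x)/2$. Condition (ii) is trivial. Condition (iii) holds because $2\delta\Gamma/V\le602\lambda/x\le602\theta$. This gives the term $T\omega(x)$.

**Step 2 (The remaining term).** Let $f$ be the point mass at $1$, and take $\lambda=1$,
$$a=\delta=\theta\min\Big\{1,\sqrt x,\;x^{\frac25}\Big(\frac{K^2}R\Big)^{\frac15}\Big\},\qquad\eta=\min\Big\{\frac12,\frac{10^{-3}K}{\sqrt{R\delta}}\Big\}.\tag{5}$$
The left side of (ii) is at most $301\cdot10^{-6}/4$, so (ii) holds. Also
$$\frac{2\delta\Gamma}V\le\frac{1204\,\delta^2}{\eta x}\le1204\max\{2\theta^2,10^3\theta^{5/2}\},$$
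so (iii) holds. This gives the term $Tx^{2/5}R^{-1/5}$ unless $\sqrt x<x^{2/5}R^{-1/5}$. In that case $x<R^{-2}$, and the term is below $T/R\le400R$ by Lemma 1. ∎

## V. A Policy for Unknown Budgets and Unknown Tails

The policy, Audited Inverse-Gap Weighting (A-IGW), explores at a *level* $\epsilon$, which is the estimated cost of exploration per slot. It starts at $\epsilon=R/T$. It doubles the level when its own prediction errors are found to be too large.

### A. Estimators of the Means and the Tails

For arm $k$ in slot $t$, let $J_0=[-1,1]$. For each $m$ up to the number of past pulls of $k$, let $J_m$ be the closed interval of radius $2c_m$ around the average of $[X_s]_m$ over its last $m$ pulls. Take the largest $m$ for which $J_0\cap\dots\cap J_m$ is nonempty, and let $\hat\mu_t^k$ be the midpoint of this intersection. Define
$$\hat\Delta_t^k=\max_j\hat\mu_t^j-\hat\mu_t^k,\qquad e_t^k=\mu_t^k-\hat\mu_t^k.$$
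Without a superscript, $\mu_t$, $\hat\mu_t$ and $e_t$ refer to the pulled arm.

For each power of two $w\le LT$, let
$$\beta_t(w)=\mathbb E\big[(|X_t|-B_w)_+\mid\mathcal F_t,\varphi_t\big].$$
This bounds the bias of $[X_t]_w$. To estimate it, take every run of consecutive pulls of one arm that ends by slot $t$. For a run of length $m$, compute
$$\frac1m\sum_s\big[(|X_s|-B_w)_+\big]_m-c_m.$$
Let $\hat\beta_t(w)$ be the maximum of these numbers and zero.

### B. The A-IGW Algorithm

At level $\epsilon$, define for $r\ge\epsilon$
$$q_t^k(r)=\frac{\epsilon}{K(r+\hat\Delta_t^k)}.$$
Choose a leader with $\hat\Delta_t^k=0$. Every other arm is pulled with probability $P_t^k=q_t^k(\epsilon)$, and the leader receives the remaining probability. Then $P_t^k\ge q_t^k(r)$ for all $k$, and $\sum_kP_t^k\hat\Delta_t^k\le\epsilon$.

One test runs for each pair $(r,w)$, where $r\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $r\le1$, and $w\in\{1,2,4,\dots\}$ with $w\le2L/\epsilon^2$. With $n=\lceil3LT\epsilon/r\rceil$, the test works as follows.

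1. **Marking.** Before $X_t$ is seen, slot $t$ is marked with probability $q_t^{\varphi_t}(r)/P_t^{\varphi_t}$. The marked slots of each arm are grouped into consecutive *blocks* of size $w$.
2. **Residuals.** A marked slot $i$ receives $y_i=[X_i]_w-\hat\mu_i$. Once a partial sum of the $y_i$ in a block exceeds $52\sqrt{Lw}$ in modulus, the later slots of that block are *dropped* and receive $y_i=0$. All partial sums within a block are therefore at most $H:=54\sqrt{Lw}$ in modulus.
3. **Statistic.** The statistic $G$ starts at zero. At a marked slot $j$ whose block has a predecessor $\mathcal B$ on the same arm, the test adds
$$\frac1w\sum_{i\in\mathcal B}y_i\big([X_j]_n-\hat\mu_i\big).\tag{6}$$
4. **Alarm.** The test raises an alarm at the end of slot $t$ if
$$G_t>L^3T\epsilon\big(\epsilon+\hat\beta_t(w)\big)+216L\sqrt{n/w}.\tag{7}$$

Both factors in (6) are noisy copies of $e_i$, so $G$ estimates a sum of squared errors. The first factor is saturated at the scale of a block, which limits what the environment can gain by reacting to it. The second is saturated at the scale of the whole sample, which keeps it nearly unbiased.

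> **Algorithm 1: A-IGW**
>
> **Input:** $K$, $T$ and $R\in[\sqrt{KT},T]$. **Set:** $\epsilon=R/T$.
>
> For $t=1,\dots,T$:
> 1. Compute $\hat\mu_t^k$ and $P_t^k$ for all arms, and draw $\varphi_t\sim P_t$.
> 2. Toss the marking coins, observe $X_t$, and update $\hat\beta_t$ and the tests.
> 3. If $\epsilon\le1/2$ and some test raises an alarm, double $\epsilon$ and start fresh tests. Keep the estimators.

Let $\mathcal T_\epsilon$ be the set of slots played at level $\epsilon$. There are at most $L$ levels, and at most $L^2$ tests per level.

### C. Analysis of the Estimators and the Tests

Let $\mathcal G$ be the event on which the following hold, at all levels and for all tests.

- **(G1)** On every run of $m$ consecutive pulls of an arm, the average of $[X_s]_m$ is within $c_m$ of that of $\mu_s$. For each $w$, the average of $[(|X_s|-B_w)_+]_m$ is within $c_m$ of that of $\beta_s(w)$.
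- **(G2)** Within each block, the partial sums of $[X_i]_w-\mu_i$ have modulus at most $4\sqrt{Lw}$.
- **(G3)** Each test marks at most $n$ slots.
- **(G4)** Over the marked slots, the partial sums of $\theta_j([X_j]_n-\mu_j)$ have modulus at most $216L\sqrt{n/w}$. Here $\theta_j=\frac1w\sum_{i\in\mathcal B}y_i$ as in (6), and $\theta_j=0$ in the first block of an arm.

A slot is marked with conditional probability at most $\epsilon/r$. By the exponential Markov inequality, the number of marks exceeds $2T\epsilon/r+L\le n$ with probability at most $e^{-L}$. The other statements are instances of Lemma 2 along stopping times, with unfinished sequences padded by zeros. For (G4) we use the first $n$ marked slots and $|\theta_j|\le H/w$.

There are at most $CL^3T^3$ instances, so $\mathbb P(\mathcal G^c)\le CT^{-6}$. The regret and error sums below never exceed $4T$. The contribution of $\mathcal G^c$ to their expectations is therefore absorbed in the constants.

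**Lemma 5.** Suppose that $\mu^k$ has variation at most $v$ on $[s,t]$, and that arm $k$ is pulled at least $m-1$ times in $[s,t-1]$. Then, on $\mathcal G$,
$$|e_t^k|\le6\max(v,c_m).$$

*Proof.* Let $j$ be the largest index in $\{1,\dots,m-1\}$ with $c_j\ge v$, and let $j=0$ if there is none. By (G1), each of $J_0,\dots,J_j$ contains $\mu_t^k$. Hence $\hat\mu_t^k\in J_j$. The length of $J_j$ is at most $6c_{j+1}$, and either $j+1=m$ or $c_{j+1}<v$. ∎

For $r>0$, divide time into *$r$-epochs*. A new epoch starts at $t$ when the variation from the start of the current epoch to $t$ exceeds $r$. There are at most $1+V/r$ epochs, each has variation at most $r$, and the start of the epoch containing $t$ is $\mathcal F_t$-measurable. Put
$$\epsilon_*=\frac RT+\Big(\frac{KV}T\Big)^{1/3},\qquad\text{so that}\qquad K\le T\epsilon_*^2,\quad KV\le T\epsilon_*^3.\tag{8}$$

The next lemma controls the errors on the pulled arms. Its second part is what lets the policy work without knowing the tails.

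**Lemma 6.** On $\mathcal G$, we have $\sum_te_t^2\le CL^2T\epsilon_*^2$ and, for all $t$ and $w$,
$$\sum_{s\le t}\beta_s(w)|e_s|\le CL^2T\epsilon_*\big(\epsilon_*+\hat\beta_t(w)\big).$$

*Proof.* Group the pulls by arm and $\epsilon_*$-epoch. By (8) there are at most $2T\epsilon_*^2$ groups. By Lemma 5, the $m$-th pull of a group has error at most $g_m=6\max(\epsilon_*,c_m)$. Summing over all pulls gives $\sum g_m^2\le CL^2T\epsilon_*^2$, which proves the first claim. The Cauchy–Schwarz inequality then gives $\sum g_m\le CLT\epsilon_*$.

Now keep only the pulls up to slot $t$. By (G1) and the definition of $\hat\beta_t$, the sum of $\beta_s(w)$ over the first $m$ pulls of a group is at most
$$m\big(\hat\beta_t(w)+2c_m\big)\le\sum_{i\le m}\big(\hat\beta_t(w)+g_i\big).$$
Since $g_m$ is nonincreasing, summation by parts bounds the contribution of the group by $\sum_m(\hat\beta_t(w)+g_m)g_m$. Summing over the groups proves the second claim. ∎

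Let $U_t=(\mu_t^*-\max_k\hat\mu_t^k)_+$ be the amount by which the best mean is underestimated. We first bound it without using the tests.

**Lemma 7.** For every level $\epsilon$ and every $r\ge\epsilon$,
$$\mathbb E\sum_{t\in\mathcal T_\epsilon}U_t\le8r\,\mathbb E|\mathcal T_\epsilon|+CL^2\frac K\epsilon\Big(1+\frac Vr\Big).$$

*Proof.* For a slot $t$, let $k$ be the best arm at the start of its $r$-epoch. Let $m-1$ count the pulls of $k$ in that epoch before $t$. Both are $\mathcal F_t$-measurable. On $\mathcal G$,
$$U_t\le2r+\big(6\max(r,c_m)-\hat\Delta_t^k\big)_+.$$
This is at most $8r$ unless $c_m>r$ and $\hat\Delta_t^k<6c_m$. In that case $P_t^k\ge\epsilon/(7Kc_m)$ for $t\in\mathcal T_\epsilon$. So in all cases
$$U_t\le8r+\frac{42K}\epsilon\,c_m^2P_t^k.$$
In expectation, $P_t^k$ may be replaced by $\mathbf 1\{\varphi_t=k\}$. The sum of $c_m^2\mathbf 1\{\varphi_t=k\}$ over an epoch is at most $16L^2$. ∎

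Now fix a test $(r,w)$ at level $\epsilon$. Let $A_t$ be the sum of $e_i^2$ over its marked slots $i\le t$. Let $A$ be the final value, with $A=0$ if the level is never reached.

**Lemma 8.** There is a random variable $D\ge0$ with $\mathbb ED^2\le4K\,\mathbb EA$ such that, on $\mathcal G$ and for all $t\in\mathcal T_\epsilon$,
$$|G_t-A_t|\le216L\sqrt{\frac nw}+CL^2K(1+V\sqrt w)+\sum_{i\le t\ \rm marked}\beta_i(w)|e_i|+D.$$

*Proof.* In (6), write
$$[X_j]_n-\hat\mu_i=([X_j]_n-\mu_j)+(\mu_j-\mu_i)+e_i.$$
The first part is bounded by (G4). We treat the rest in three steps.

**Step 1 (Drift).** The partial sums of the $y_i$ in a block are at most $H$ in modulus. By summation by parts, $|\sum_{i\in\mathcal B}y_i(\mu_j-\mu_i)|$ is at most $H$ times the variation of that arm's mean from the first slot of $\mathcal B$ to $j$. Each increment of the mean is counted for at most two blocks. The second part therefore contributes at most $2HKV$. This bound is pathwise, so it holds however the environment reacts.

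**Step 2 (Bias and noise).** The third part contributes $\sum_i\kappa_iy_ie_i$, where $\kappa_i\in[0,1]$ is the fraction of the next block observed by slot $t$. Along each arm, $\kappa_i$ is nonincreasing. Write
$$y_i=\chi_i(e_i+b_i+\zeta_i).$$
Here $\chi_i$ indicates that slot $i$ is not dropped, and it is known before $X_i$. The bias satisfies $|b_i|\le\beta_i(w)$, and $\zeta_i$ is conditionally centered with variance at most $1$.

Let $D_k$ be the largest modulus of the partial sums of $\chi_i\zeta_ie_i$ over the marked slots of arm $k$, and put $D=\sum_kD_k$. Doob's and the Cauchy–Schwarz inequalities give $\mathbb ED^2\le4K\,\mathbb EA$. Summation by parts along each arm gives
$$\Big|\sum_i\kappa_iy_ie_i-\sum_i\kappa_i\chi_ie_i^2\Big|\le\sum_i\beta_i(w)|e_i|+D.$$

**Step 3 (Missing terms).** It remains to bound $\sum_i(1-\kappa_i\chi_i)e_i^2$. Let $v_{\mathcal B}$ be the variation of the arm's mean over the time span of block $\mathcal B$, so that $\sum_{\mathcal B}v_{\mathcal B}\le KV$.

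Cut this span into at most $1+v_{\mathcal B}\sqrt w$ intervals of variation at most $w^{-1/2}$. By Lemma 5, the $m$-th slot of the block within such an interval has $|e_i|\le6c_m$, because $c_m\ge w^{-1/2}$ for $m\le w$. Hence
$$\sum_{i\in\mathcal B}e_i^2\le CL^2(1+v_{\mathcal B}\sqrt w).\tag{9}$$

If $v_{\mathcal B}\le w^{-1/2}$, one interval suffices, and $\sum_{i\in\mathcal B}|e_i|\le48\sqrt{Lw}$. By (G2), no slot of such a block is dropped. So $\kappa_i\chi_i=1$ except in the last two blocks of each arm and in at most $KV\sqrt w$ other blocks. By (9), these contribute at most $CL^2K(1+V\sqrt w)$. ∎

### D. Worst-Case Regret of A-IGW

**Theorem 9.** Let $R\in[\sqrt{KT},T]$. For every tail class $\mathcal P$ and every $V\ge0$, A-IGW with input $R$ satisfies both
$$R^{\text{A-IGW}}_{\rm worst}(V,\mathcal P)\le CK(\ln T)^4F(R,V)\tag{10}$$
and
$$R^{\text{A-IGW}}_{\rm worst}(V,\mathcal P)\le C(\ln T)^3\big(R+T\sqrt{KV/R}\big).\tag{11}$$

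*Proof.* Put $x=KV/R$. The argument has five steps.

**Step 1 (High levels are rare).** Fix a test at a level $\epsilon\ge\epsilon_*$. By (8), $KV\sqrt w\le\sqrt{2L}\,T\epsilon_*^2$. Lemmas 6 and 8 then give an absolute constant $C_0\ge1$ such that, on $\mathcal G$,
$$G_t\le216L\sqrt{n/w}+C_0L^3T\epsilon_*\big(\epsilon_*+\hat\beta_t(w)\big)+D.$$
If $\epsilon\ge2C_0\epsilon_*$, the alarm (7) therefore requires $D\ge L^3T\epsilon^2/2$. Lemma 6 and (8) give $\mathbb ED^2\le CL^2T^2\epsilon_*^4$.

Apply Markov's inequality and a union bound over the tests, and note that $\mathbb P(\mathcal G^c)\le C(\epsilon_*/\epsilon)^4$. A level above the first is reached only after an alarm at the preceding level. Hence, for every level,
$$\mathbb P(\mathcal T_\epsilon\ne\emptyset)\le C(\epsilon_*/\epsilon)^4,$$
the claim being trivial for $\epsilon\le4C_0\epsilon_*$. Consequently,
$$\sum_\epsilon\epsilon\,\mathbb E|\mathcal T_\epsilon|\le CT\epsilon_*.\tag{12}$$

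**Step 2 (Decomposition).** We have
$$\mu_t^*-\mu_t^{\varphi_t}\le U_t+\hat\Delta_t^{\varphi_t}+|e_t|.$$
By (12) and Lemma 6, the last two terms contribute at most $CLT\epsilon_*$ to the regret. For the levels $\epsilon>\epsilon_*$, apply Lemma 7 with $r=\epsilon$. By (8) and (12), the resulting bounds sum to at most $CL^2T\epsilon_*$. Therefore
$$R_T^{\text{A-IGW}}\le CL^2T\epsilon_*+\sum_{\epsilon\le\epsilon_*}\mathbb E\sum_{t\in\mathcal T_\epsilon}U_t.\tag{13}$$

**Step 3 (Proof of (11)).** At every level, $K/\epsilon\le R$ and $KV/\epsilon\le Tx$. Lemma 7 with $r=\epsilon_*+\sqrt x$ bounds each summand in (13) by $CL^2T(\epsilon_*+\sqrt x)$. Since
$$(KV/T)^{1/3}=(R/T)^{1/3}(\sqrt x)^{2/3}\le R/T+\sqrt x,$$
inequality (11) follows.

**Step 4 (Choice of a test).** Let
$$h=\epsilon_*+\omega(x)+x^{2/5}R^{-1/5},$$
so that $F(R,V)=T\min(1,h)$. If $h>1/2$, then (10) is trivial. If $\sqrt x\le2h$, it follows from (11). We may thus assume
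$$4h^2<x\le\omega(x)\le h\le1/2.$$

Fix a level $\epsilon\le\epsilon_*$. Choose $r$ in its grid and a power of two $w$ with
$$h\le r<2h,\qquad L(r/x)^2\le w<2L(r/x)^2.$$
Since $1\le r/x\le1/\epsilon$, this test is one of those that run.

We have $xB_w\ge r\ge\omega(x)$. Every $f\in\mathcal P$ then satisfies $\mathbb P_f(|X|>B_w)\le x$, since otherwise $\int_0^xQ_f>xB_w$. It follows that $\beta_t(w)\le\omega(x)\le r$ for all $t$. On $\mathcal G$, (G1) gives $\hat\beta_t(w)\le r$, and (G3) gives
$$\sum_{i\le t\ \rm marked}\beta_i(w)|e_i|\le\frac{A_t}2+\frac{nr^2}2.$$

Put $S=T\epsilon r$. From $T\epsilon\ge R\ge\sqrt{KT}$, $n\le4LT\epsilon/r$ and $r^{5/2}\ge x/\sqrt R$, we obtain
$$K\le S,\qquad KV\sqrt w\le\sqrt{2L}\,S,\qquad nr^2\le4LS,\qquad\sqrt{n/w}\le2S.$$

No alarm occurs before the last slot of $\mathcal T_\epsilon$, and that slot adds at most $4$ to $A$. Lemma 8 and (7) therefore give $A\le CL^3S+2D$ on $\mathcal G$. Taking expectations yields $\mathbb EA\le CL^3S+4\sqrt{K\,\mathbb EA}$, and so
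$$\mathbb EA\le CL^3T\epsilon r.\tag{14}$$

**Step 5 (Proof of (10)).** Use $z-d\le z^2/(4d)$ with $z=e_t^k$ and $d=r+\hat\Delta_t^k$. For $t\in\mathcal T_\epsilon$,
$$U_t=\max_k(e_t^k-\hat\Delta_t^k)_+\le r+\frac K{4\epsilon}\sum_kq_t^k(r)(e_t^k)^2.$$
Here $q_t^k(r)$ is the conditional probability that arm $k$ is pulled and the slot is marked. By (14),
$$\mathbb E\sum_{t\in\mathcal T_\epsilon}U_t\le Tr+\frac K{4\epsilon}\,\mathbb EA\le CKL^3Th.$$
Summing over at most $L$ levels in (13) proves (10). ∎

## VI. Consequences for Heavy-Tailed Rewards

If $V$ is known, we can take $R=\min\{T,\sqrt{KT}+(KV)^{1/3}T^{2/3}\}$ in (11). This matches Lemma 1 up to logarithms. With a known budget, then, neither reactive drift nor the tail class changes the minimax rate. With an unknown budget, Theorems 4 and 9 give the following characterization.

**Corollary 10 (Pareto optimality in every tail class).** Let $\mathcal P$ be a tail class and let $\rho$ be any policy, possibly designed for $\mathcal P$. There is an input $R$ such that
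$$R^{\text{A-IGW}}_{\rm worst}(V,\mathcal P)\le CK(\ln T)^4\,R^\rho_{\rm worst}(V,\mathcal P)\qquad\text{for all }V\ge0.$$
For $\mathcal P_2$, the factor improves to $C(\ln T)^3$.

*Proof.* Let $R$ be $R^\rho_{\rm worst}(0,\mathcal P)$ clipped to $[\sqrt{KT},T]$. By Lemma 1 and the trivial bound $2T$, clipping changes this number, and hence $F$, by at most a constant factor. Combine Theorem 4 with (10). For $\mathcal P_2$, use (11) and $\omega(x)=\min(1,\sqrt x)$. ∎

Now fix $K$ and let $T$ grow. Call a policy *near-minimax* at a budget $V\in[1,T]$ if its worst-case regret there is at most $V^{1/3}T^{2/3}$ times a fixed power of $\ln T$.

**Corollary 11 (Range of adaptation).** Let $p\in[2,\infty]$ and $0\le\alpha\le\gamma<1$. On $\mathcal P_p$, one policy can be near-minimax at all $V\in[T^\alpha,T^\gamma]$ if and only if
$$\gamma\le\alpha+(1-\alpha)\frac{p-2}{2p-3},\tag{15}$$
where the fraction equals $1/2$ for $p=\infty$.

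*Proof.* Condition (15) is equivalent to
$$\Big(\gamma-\frac{2+\alpha}3\Big)\Big(1-\frac1p\Big)\le\frac{\gamma-1}3.\tag{16}$$
A policy that is near-minimax at $T^\alpha$ has stationary regret at most $T^{(2+\alpha)/3}$, up to logarithms. If (16) fails, the tail term in Theorem 4 at $V=T^\gamma$, capped at $T$, exceeds $T^{(2+\gamma)/3}$ by a power of $T$.

Conversely, run A-IGW with $R=T^{(2+\alpha)/3}$. The first three summands of (1) are $O(V^{1/3}T^{2/3})$ throughout $[T^\alpha,T]$. By (16), so is the fourth for $V\le T^\gamma$. ∎

Table I lists some cases, with logarithms omitted. Its last two columns give the best worst-case regret among policies whose stationary regret is of order $\sqrt T$. The corresponding rates with a known budget are $T^{2/3}$ and $T^{4/5}$ in every row.

**Table I. The price of an unknown budget for fixed $K$.**

| Tail class | Largest $\gamma$ for $\alpha=0$ | Regret at $V=1$ | Regret at $V=T^{2/5}$ |
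|---|---|---|---|
| Two moments | $0$ | $T^{3/4}$ | $T^{19/20}$ |
| Three moments | $1/3$ | $T^{7/10}$ | $T^{14/15}$ |
| Four moments | $2/5$ | $T^{7/10}$ | $T^{37/40}$ |
| Sub-Gaussian or bounded | $1/2$ | $T^{7/10}$ | $T^{9/10}$ |

**Remark 1.** In a reactive environment the benchmark $\sum_t\mu_t^*$ depends on the policy, but the loss in Lemma 3 is a loss of actual reward. Inequality (4) holds under every policy. Hence A-IGW tuned to $V$ earns more than $\rho$ in the same capped environment, by at least
$$\delta T/72-C(\ln T)^3\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big).$$

**Remark 2.** For light tails, (1) is not exact in its dependence on $K$. If $K^2\ge R$, the choice (5) gives a lower bound of order $\min\{T,T\sqrt{KV/R}\}$ even for bounded rewards, which matches (11). Very many arms thus have the same effect as the heaviest tails.

## VII. Conclusion

We determined the regret that can be guaranteed under reactive drift without knowing the variation budget, for every tail class with bounded second moment. The equivalence between light and heavy tails found in [1] depends on knowing the budget. Without that knowledge, a budget $V$ hides as much as a contamination of a fraction $KV/R$ of the samples, and each additional moment widens the range of adaptation. The agent need not know the tails to benefit from them.

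Several questions remain. For general tail classes our bounds differ by a factor of order $K\ln^4T$, and the exact dependence on $K$ is open. The policy uses the horizon and the second-moment bound, and it stores its whole history. Finally, our hard environments react to rewards as well as to actions, and drift that sees only the actions may allow a better tradeoff.
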